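# A Short Proof of Asymptotic Normality for Two-Step Community Network Autoregression, with Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan and Zhu (2020) state that a two-step weighted least squares estimator for the community network autoregression is asymptotically normal at the $\sqrt{NT}$ scale, for $N$ nodes and $T$ time points. We show that this statement is false under the growth conditions printed there. We then prove its conclusion, for the same estimator and a diverging number of communities, under two further growth conditions. For a dense network with a fixed number of communities they reduce to $\sqrt N\ll T\ll N/\log N$, and neither exponent can be improved. The proof uses one perturbation bound and one conditioning argument. It needs no limit theory for the first step, no asymptotic theory of principal components, and no covering argument.

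**KEY WORDS:** Network autoregression; Feasible generalized least squares; Latent factors; Spectral embedding.

## 1 Introduction

Suppose that a response is recorded at each of the $N$ nodes of a network over $T$ periods. The network autoregression of Zhu et al. (2017) explains each response by its own lag and the lagged average of its neighbors. Chen, Fan and Zhu (2020), henceforth CFZ, let the network effect depend on $K$ communities and give the noise a factor structure. They estimate the community eigenvectors, run least squares, estimate the noise covariance from the residuals, and run weighted least squares. Their main result, Theorem 4.4, is the asymptotic normality of the last estimator. Its proof passes through two theorems on the first step and an extension of the covariance theory of Fan, Liao and Mincheva (2013).

Related estimators are studied by Yin, Safikhani and Michailidis (2021) and by Barigozzi, Cavaliere and Moramarco (2022). Bai, Choi and Liao (2020) stress that a consistent high-dimensional weight matrix need not have a negligible effect on the score, and they control that effect through a high-level assumption. Estimated network quantities are treated, in other models, by Chang and Paul (2024), Zhang, Ye and Huang (2026), and Zhang, Zhang and Wang (2026).

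Two terms are missing from the expansion in Appendix A.4 of CFZ. First, the score is written with the true weight matrix in place of the estimated one. Second, the regression error caused by the estimated eigenvectors is left out. We show that either term can overturn the conclusion. **The theorem therefore cannot be proved over its printed range of $N$ and $T$, and we prove a corrected version.** These statements concern the arXiv text. We have not examined the 2023 journal version, whose conditions may differ.

Our proof compares the estimated weight with the one that would be computed if the noise and the factors were observed. That weight annihilates the factor component exactly. It also depends on the remaining noise only through the lengths of its rows. After conditioning on these lengths, the score is a polynomial of degree two in independent random directions, so a mean and a variance suffice.

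Using invariance to separate an estimated weight from the noise goes back to Kakwani (1967) and Rothenberg (1984). Projecting out factors and using operator-norm perturbation are familiar from Bai (2009) and Moon and Weidner (2017). The linearization of eigenvectors is a crude form of that in Abbe et al. (2020).

### 1.1 Notation and organization

For a matrix $S$ with rows $S_i$, let $\|S\|$ and $\|S\|_F$ be the operator and Frobenius norms, and let $\langle\cdot,\cdot\rangle$ be the trace inner product. Put
$$\|S\|_4=\Big(\sum_i\|S_i\|^4\Big)^{1/4},\qquad \|S\|_\diamond=\|\operatorname{diag}S\|_F+N^{-1/2}\|S\|_F,$$
the latter for $N\times N$ matrices. For matrices with $N$ rows,
$$\|S\|_4\le\|S\|_F\le N^{1/4}\|S\|_4,\qquad \|\operatorname{diag}(SV^\top)\|_F\le\max_i\|S_i\|\,\|V\|_F. \tag{1}$$
For a projection $P$, write $P^\perp=I-P$. The constants $c,C>0$ are nonrandom. Limits are taken as $N,T\to\infty$, and "w.h.p." means with probability tending to one.

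Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 sums up. The proofs are in Appendices A and B.

## 2 Network Autoregression with Communities

The adjacency matrix $A$ follows a stochastic block model with membership matrix $\Theta$ and connectivity matrix $Q=(q_{kl})$. The matrix $A^\star=\Theta Q\Theta^\top$ has rank $K$ and smallest absolute nonzero eigenvalue $\gamma_N$. The columns of $U$ are an orthonormal basis of its range, so $UU^\top$ averages within communities. The responses are the stationary solution of
$$y_t=Gy_{t-1}+Z_{t-1}\gamma+\varepsilon_t,\qquad G=UB_1U^\top+\beta_2I,\qquad \varepsilon_t=\Lambda f_t+e_t. \tag{2}$$
Here $Z_t\in\mathbb R^{N\times p}$ and $f_t\in\mathbb R^M$, with $p$ and $M$ fixed. The parameter is $\theta=(\operatorname{vec}B_1,\beta_2,\gamma)$. Write $\Gamma=\operatorname{cov}(y_t)$, $\Sigma_e=\operatorname{cov}(e_t)$ and $\Omega=(\Lambda\Lambda^\top+\Sigma_e)^{-1}$.

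**Assumption 1 (Stability and pervasiveness).** For a fixed $\rho\in(0,1)$, $\|B_1\|+|\beta_2|\le\rho$. Also $\|\gamma\|\le C$, $\max_i\|\Lambda_i\|\le C$ and $\Lambda^\top\Lambda\succeq cNI$.

**Assumption 2 (Innovations).** The network and the stationary processes $\{f_t\}$, $\{Z_t\}$, $\{e_t\}$ are mutually independent. The $e_{it}$ are independent $N(0,\sigma_i^2)$ with $c\le\sigma_i^2\le C$. For a fixed $\Sigma_Z\succ0$, list the entries of all $f_t$ and $Z_t\Sigma_Z^{-1/2}$, and all $e_{it}/\sigma_i$, as $\xi=(\xi_i)$. These variables are centered and uncorrelated, have unit variance, and satisfy
$$\sup_i\sum_{j,k,l}|\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l)|\le C.$$

**Assumption 3 (Identification).** $U^\top\Omega U\succeq cI$.

**Remark 1 (Relation to the assumptions of CFZ).** Assumption 1 collects their stability and loading conditions. Assumption 2 contains the independent Gaussian setting in which their proofs are written. It also admits serially uncorrelated factors satisfying their tail and mixing conditions, because eight moments and $\sum_jj^2\alpha(j)^{1/2}<\infty$ imply summable fourth cumulants (Andrews, 1991, Lemma 1). Assumption 3 is not listed by CFZ. For fixed $K$ it follows from the nonsingularity of their limiting information matrix, without which their conclusion cannot hold.

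## 3 Estimation

### 3.1 First step

Let $\widehat U$ contain the $K$ eigenvectors of $A$ with the largest absolute eigenvalues. Since $B_1$ is defined only relative to a basis, we rotate $\widehat U$ so that $U^\top\widehat U$ is symmetric and positive semidefinite. This changes neither the residuals nor the estimates of $UB_1U^\top$, $\beta_2$ and $\gamma$.

Put $Y=(y_0,\dots,y_{T-1})$, $Y_+=(y_1,\dots,y_T)$, $E=(e_1,\dots,e_T)$, $F=(f_1,\dots,f_T)^\top$ and $\mathcal E=\Lambda F^\top+E$. For $\vartheta=(\operatorname{vec}B,b,g)$ define
$$X(\vartheta)=UBU^\top Y+bY+Z(g),\qquad Z(g)=(Z_0g,\dots,Z_{T-1}g),$$
and define $\widehat X(\vartheta)$ with $\widehat U$ in place of $U$. Then $Y_+=X(\theta)+\mathcal E$. The estimator $\widehat\theta^{(1)}$ minimizes $\|Y_+-\widehat X(\vartheta)\|_F$, and $R$ denotes its residual matrix.

### 3.2 Second step

Let $\widehat F/\sqrt T$ contain the leading $M$ right singular vectors of $R$, and let $\widehat P$ project onto their span. Set
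$$\widehat\Lambda=R\widehat F/T,\qquad \widehat D=\operatorname{diag}(R\widehat P^\perp R^\top)/T,\qquad \widehat\Omega=(\widehat\Lambda\widehat\Lambda^\top+\widehat D)^{-1}. \tag{3}$$
The estimator $\widehat\theta^{(2)}$ of CFZ minimizes $\|\widehat\Omega^{1/2}\{Y_+-\widehat X(\vartheta)\}\|_F$.

## 4 Theoretical Properties

### 4.1 The estimated weight matrix

For $L\in\mathbb R^{N\times M}$ and a positive diagonal matrix $D$, put
$$\Omega(L,D)=D^{-1}-D^{-1}L(L^\top D^{-1}L)^{-1}L^\top D^{-1}.$$
This matrix annihilates $L$ and depends on $L$ only through its range. Let $P_F$ project onto the range of $F$, and define
$$\widetilde\Lambda=\mathcal EF(F^\top F)^{-1},\qquad \widetilde D=\operatorname{diag}(EP_F^\perp E^\top)/T,$$
$$\widetilde\Omega=\Omega(\widetilde\Lambda,\widetilde D),\qquad \Omega_0=\Omega(\Lambda,\Sigma_e).$$
Since $\mathcal E=\widetilde\Lambda F^\top+EP_F^\perp$, we have the exact identity
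$$\widetilde\Omega\mathcal E=\widetilde\Omega EP_F^\perp. \tag{4}$$

**Theorem 4.1 (Weight Matrix).** *Let Assumptions 1 and 2 hold, with $\log N=o(T)$. Compute (3) from $R=\mathcal E+\Delta$, where $\Delta$ is any random matrix with $\max_i\|\Delta_i\|=o_p(\sqrt T)$. Put*
$$\tau=\frac{\|\Delta F\|_F+\|\operatorname{diag}(E\Delta^\top)\|_F+\|\Delta\|_4^2+\sqrt N}{T}+\frac1{\sqrt N}.$$
*Then w.h.p.*
$$\widehat\Omega-\widetilde\Omega=D_1+N^{-1/2}D_2,\qquad D_1\text{ diagonal},\qquad \|D_1\|_F+\|D_2\|_F\le C\tau. \tag{5}$$
*Moreover, $\|\Omega-\Omega_0\|\le C/N$, $\|\widetilde\Omega-\Omega_0\|=O_p(\sqrt{\log N/T})$ and $\|\widehat\Omega-\Omega_0\|=o_p(1)$.*

The proof is in Appendix B. Unlike an operator-norm bound, (5) controls the score directly, since it gives
$$|\langle X,(\widehat\Omega-\widetilde\Omega)S\rangle|\le C\tau\|SX^\top\|_\diamond\quad\text{for all }X,S\in\mathbb R^{N\times T}. \tag{6}$$

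### 4.2 Asymptotic properties of the second-step estimator

Define the symmetric matrix $\Sigma_{2\theta}$ by
$$\vartheta^\top\Sigma_{2\theta}\vartheta=(NT)^{-1}\mathbb E\langle X(\vartheta),\Omega X(\vartheta)\rangle.$$
This is the matrix of CFZ before passage to the limit. For fixed $K$ it may be replaced by its limit whenever that is nonsingular. Put $d=\max(N\max_{k,l}q_{kl},\log N)$, $\delta=\sqrt d/\gamma_N$, and
$$\omega=K^3\Big(\frac{\sqrt N}T+\sqrt{\frac{\log N}T}+\frac1{\sqrt N}\Big),\qquad \nu=K\delta^2\sqrt{NT\log N}.$$
If the communities are known and $\widehat U=U$, set $\delta=\nu=0$.

**Theorem 4.2 (Second Step Estimator).** *Let Assumptions 1–3 hold, with $\omega\to0$ and $\nu\to0$. Let $m$ be fixed, and let $A_K\in\mathbb R^{m\times(K^2+p+1)}$ be nonrandom with $A_KA_K^\top\to H$. Then*
$$\sqrt{NT}\,A_K\Sigma_{2\theta}^{1/2}(\widehat\theta^{(2)}-\theta)\to_dN(0,H). \tag{7}$$

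The proof is in Appendix A.1. Two comments are in order.

First, the hypotheses of CFZ force $K=O(\log(NT))$. For an estimated network, $\nu\to0$ forces $T=o(N)$. The only new growth conditions are therefore $K^3\sqrt N/T\to0$ and $\nu\to0$.

Second, we do not need $B_1$ to be diagonalizable, $U^\top\Lambda$ to be nonzero, or $\lambda_{\min}(\Sigma_{2\theta})$ to be bounded below. The last point matters when $K\to\infty$. For every $j$, the matrix $\Gamma/N$ lies within $C(\rho^{2j}+1/N)$ of a matrix of rank at most $jM$, so in that case $\lambda_{\min}(\Sigma_{2\theta})\to0$.

### 4.3 Necessity of further growth conditions

Take $K=M=p=1$, $\beta_2=\gamma=0$ and $N$ even. Let all $f_t$, $e_{it}$ and entries of $Z_t$ be independent standard normal. Put
$$u=N^{-1/2}(1,\dots,1)^\top,\qquad v=N^{-1/2}(1,\dots,1,-1,\dots,-1)^\top\perp u,\qquad \Lambda=\sqrt N(u+v).$$

**Theorem 4.3 (Counterexamples).**

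*(a) Let $Q=1$, so that $\widehat U=U=u$. If $B_1=0$ and $T^2\ll N\le T^3$, then $\sqrt{NT}(\widehat\theta^{(2)}-\theta)$ is not bounded in probability.*

*(b) If $Q=1/2$, $B_1=1/2$ and $T=N$, then (7) fails for $A_K=I$.*

The proof is in Appendix A.2. In both examples Assumptions 1–3 hold, $U^\top\Lambda\ne0$, $\gamma_N\asymp N$, and $\Sigma_{2\theta}$ has a nonsingular limit. All the growth conditions of CFZ hold as well.

**Remark 2 (Reading the printed hypotheses).** CFZ define $\gamma_N$ through the autoregressive matrix, which would contradict stability. Their eigenvector lemma shows that the connectivity matrix is meant. We read their Assumption B.5 for the regressors that the estimator actually uses, and its parts (a)–(c) then hold above. Part (d), as printed, fails even for independent Gaussian covariates, which CFZ declare admissible. The quantity it bounds appears nowhere in their proofs, so we disregard it.

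## 5 Summary

The two-step estimator has the limit law proposed by CFZ when the time series is long enough to estimate the weights and the network is informative enough to estimate the eigenvectors. For fixed $K$ and $\gamma_N\asymp N$, the range $\sqrt N\ll T\ll N/\log N$ is sufficient, and Theorem 4.3 shows that both exponents are sharp. We do not claim that the logarithm or the powers of $K$ are optimal.

## Appendix A. Proofs for the Second-Step Estimator

Call $X=\Phi Y+Z(g)$ a *design* if $\Phi$ and $g$ are nonrandom, and write
$$|X|^2=\mathbb E\|X\|_F^2=T\operatorname{tr}(\Phi\Gamma\Phi^\top)+NTg^\top\Sigma_Zg.$$
When $\Phi$ depends on $A$, these notions are understood conditionally on $A$. The moving-average form of (2) gives $\Gamma\succeq cI$ and $\operatorname{tr}\Gamma\le CN$. In particular, $\sqrt T\|\Phi\|_F\le C|X|$ and $\|Y\|_F=O_p(\sqrt{NT})$. Lemmas A.1 and A.2 are proved in Appendix A.3.

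### A.1 Proof of Theorem 4.2

We assume only that $(1+\nu)^3\omega\to0$, and prove that
$$\sqrt{NT}\,\Sigma_{2\theta}^{1/2}(\widehat\theta^{(2)}-\theta)=s+\mu+o_p(1),\qquad\|\mu\|=O_p(\nu). \tag{8}$$
Here the remainder is measured in Euclidean norm, $s$ is independent of $A$, and $w^\top s\to_dN(0,1)$ for every sequence of nonrandom unit vectors $w$. The theorem then follows by the Cramér–Wold device.

Put $\Xi=\widehat U-U$ and $\eta=\delta^2\sqrt{K\log N}$, so that $\nu=\eta\sqrt{KNT}$. For an estimated network, $\gamma_N\le d\le N$ gives $\delta^2\ge1/\gamma_N\ge1/N$. In all cases, therefore,
$$\delta\le\delta^2\sqrt N\le\nu/\sqrt T\to0. \tag{9}$$

**Step 1 (Normalization).** For $\vartheta=(\operatorname{vec}B,b,g)$, let $\Phi=UBU^\top+bI$ and $q=NT\vartheta^\top\Sigma_{2\theta}\vartheta$. The matrix $\Omega$ is bounded, $N-M$ of its eigenvalues exceed $c$, and $K=o(N)$. Since $\Phi(I-UU^\top)=b(I-UU^\top)$,
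$$q=T\operatorname{tr}(\Omega\Phi\Gamma\Phi^\top)+T\operatorname{tr}(\Omega)\,g^\top\Sigma_Zg\ge cNT(b^2+\|g\|^2).$$
Hence $|bY+Z(g)|^2\le Cq$. Assumption 3 and the triangle inequality now give
$$cT\|B\|_F^2\le|UBU^\top Y|^2\le C\,\mathbb E\|\Omega^{1/2}UBU^\top Y\|_F^2\le Cq.$$
Thus $\Sigma_{2\theta}$ is invertible and $cq\le|X(\vartheta)|^2\le Cq$. Also $\widehat X(\vartheta)-X(\vartheta)=\Xi BU^\top Y+\widehat UB\Xi^\top Y$. By Lemma A.2, uniformly in $\vartheta$,
$$|\widehat X(\vartheta)-X(\vartheta)|\le C\sqrt q\,(\|\Xi\|+\|\Gamma^{1/2}\Xi\|_F)=\sqrt q\,O_p(\nu/\sqrt T). \tag{10}$$

Let $\vartheta_a$, for $a\le K^2+p+1$, be the columns of $(NT\Sigma_{2\theta})^{-1/2}$. Put $X^a=X(\vartheta_a)$, $\widehat X^a=\widehat X(\vartheta_a)$ and $\Psi=X(\theta)-\widehat X(\theta)$. The left side of (8) equals $\widehat J^{-1}\widehat s$, where
$$\widehat J_{aa'}=\langle\widehat X^a,\widehat\Omega\widehat X^{a'}\rangle,\qquad \widehat s_a=\langle\widehat X^a,\widehat\Omega(\mathcal E+\Psi)\rangle.$$
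By (10) and Lemma A.1(a), applied entry by entry,
$$\big\|(\langle\widehat X^a,\Omega\widehat X^{a'}\rangle)_{a,a'}-I\big\|=O_p\big(K^2\sqrt{\log N/T}+\nu/\sqrt T\big). \tag{11}$$
In the same way, the eigenvalues of $(\langle\widehat X^a,\widehat X^{a'}\rangle)_{a,a'}$ lie in $[c,C]$ w.h.p.

Let $\mathcal B$ be the Frobenius unit ball of the span of the $\widehat X^a$. W.h.p. its elements have coefficient vectors of bounded length in this basis, and hence satisfy $|b|+\|g\|\le C/\sqrt{NT}$. Cauchy–Schwarz and Lemma A.1(b) give
$$\sup_{X\in\mathcal B}\big\{\|XF\|_F+|\langle X,E\rangle|+\|EX^\top\|_\diamond+\|\mathcal EX^\top\|_\diamond\big\}=O_p(K). \tag{12}$$

**Step 2 (First-step residuals).** We have
$$\Psi=-\Xi B_1U^\top Y-\widehat UB_1\Xi^\top Y. \tag{13}$$
Lemma A.2 and (9) give $\max_i\|\Psi_i\|=O_p(\nu)$ and $|\Psi|=O_p(\nu\sqrt N)$.

The residual is $R=\mathcal E+\Delta$ with $\Delta=\Psi-V$, where $V$ is the projection of $\mathcal E+\Psi$ onto the span of the $\widehat X^a$. Put $\kappa=K+\nu$. Since $|\langle X,\mathcal E\rangle|\le\sqrt N\|\mathcal EX^\top\|_\diamond$, (12) gives $\|V\|_F=O_p(\kappa\sqrt N)$. Applying (12) to $V$ and Lemma A.1(b) to $\Psi$ yields
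$$\|\Delta F\|_F+\|\operatorname{diag}(E\Delta^\top)\|_F=O_p(\kappa^2\sqrt N).$$

To bound $\|\Delta\|_4$, let $P_Y$ project onto the row space of $\widehat U^\top Y$. The normal equations for $B$ say that
$$V=\widehat U\widehat U^\top\{\Lambda F^\top+E+\Psi-Z(g)\}P_Y+b(I-\widehat U\widehat U^\top)Y+Z(g),$$
where $|b|+\|g\|=O_p(\kappa/\sqrt T)$. We use three facts.

- Averaging contracts $\|\cdot\|_4$, and $\|\widehat U\widehat U^\top-UU^\top\|=o_p(N^{-1/4})$ by (9). By (1), $\widehat U\widehat U^\top$ is therefore bounded for $\|\cdot\|_4$.
- The span contains every matrix $\widehat USP_Y$. Hence (12) gives $\|F^\top P_Y\|+\|\widehat U^\top EP_Y\|_F=O_p(K)$.
- By Lemma A.1(c) and the bound on $\widehat U\widehat U^\top-UU^\top$, both $\|(I-\widehat U\widehat U^\top)Y\|_4$ and $\sup_{\|g\|\le1}\|Z(g)\|_4$ are $O_p(N^{1/4}\sqrt T)$.

Together they give $\|\Delta\|_4=O_p(\kappa N^{1/4})=o_p(\sqrt T)$. Theorem 4.1 applies, with
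$$\tau=O_p(\kappa^2\sqrt N/T+N^{-1/2}),\qquad K(1+\nu)\tau=o_p(1). \tag{14}$$

**Step 3 (Replacing $\widehat\Omega$ by $\widetilde\Omega$).** By (1), $\|\Psi X^\top\|_\diamond\le2\max_i\|\Psi_i\|\,\|X\|_F$. Thus (6), (12) and (14) show that, up to a vector of length $o_p(1)$,
$$\widehat s_a=\langle\widehat X^a,\widetilde\Omega\mathcal E\rangle+\mu_a,\qquad \mu_a=\langle\widehat X^a,\widetilde\Omega\Psi\rangle.$$

**Step 4 (Conditioning).** Let $X=\Phi Y+Z(g)$ be a design with $|X|\le C$. By (4),
$$\langle X,\widetilde\Omega\mathcal E\rangle-\langle X,\Omega_0E\rangle=\langle X,(\widetilde\Omega-\Omega_0)EP_F^\perp\rangle-\langle X,\Omega_0EP_F\rangle. \tag{15}$$
Both terms have the form $\langle X,WE\Pi\rangle$, with $\Pi$ a projection. Let $\mathcal G_0$ be generated by $A$, all $f_t$ and $Z_t$, and $\{e_t:t\le0\}$. For the first term, let $\mathcal G$ be generated by $\mathcal G_0$, $EP_F$ and $\widetilde D$. For the second, let it be generated by $\mathcal G_0$ and $EP_F^\perp$. In each case $W$ is $\mathcal G$-measurable.

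Write $E\Pi=D^{1/2}\zeta O^\top$, where the $n$ columns of $O$ are an orthonormal basis of the range of $\Pi$, chosen as a function of $F$. Take $D=T\widetilde D/n$ in the first case and $D=\Sigma_e$ in the second, so that $\|D\|\le C$ w.h.p. Given $\mathcal G$, the rows of $\zeta$ are independent. They are uniform on the sphere of radius $\sqrt n$ in the first case and standard normal in the second.

Column $t$ of $X$ is a $\mathcal G_0$-measurable vector plus $\sum_{1\le j<t}\Phi G^{j-1}e_{t-j}$. Therefore
$$\mathbb E[\langle X,WE\Pi\rangle\mid\mathcal G]=\sum_{j\ge1}\operatorname{tr}\{(\Phi G^{j-1})^\top WD\}\sum_{t>j}\Pi_{t,t-j}.$$
The trace is at most $C\rho^j\sqrt{N/T}$ in absolute value, and $\Pi=\pm P_F$ off the diagonal. By Lemma A.1(d), the conditional mean is $O_p(\sqrt N/T)$, uniformly in $X$.

Viewing $\zeta$ as a vector, we can write
$$\langle X,WE\Pi\rangle=\langle D^{1/2}WXO,\zeta\rangle=\zeta^\top(S\zeta+r),$$
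with $S$ and $r$ measurable for $\mathcal G$. For Gaussian rows its variance is at most $2\|S\|_F^2+\|r\|^2$.

The same bound holds for spherical rows. The linear terms, the terms coupling two rows, and the terms quadratic in one row are pairwise uncorrelated. The first two kinds keep their Gaussian variances. A term of the third kind keeps its Gaussian mean, while its second moment is multiplied by $n/(n+2)$. Consequently,
$$\operatorname{var}(\langle X,WE\Pi\rangle\mid\mathcal G)\le2\,\mathbb E[\|S\zeta+r\|^2\mid\mathcal G]\le C\|W\|^2\,\mathbb E[\|X\Pi\|_F^2\mid\mathcal G].$$

For the first term of (15), $\|W\|^2=O_p(\log N/T)$. For the second, $\|XP_F\|_F^2\le C\|XF\|_F^2/T$ w.h.p., and Lemma A.1(b) applies. Sum the conditional second moments over $X=\widehat X^a$. The vector of differences (15) then has length
$$O_p\{K(\sqrt N/T+\sqrt{\log N/T})\}=o_p(1).$$

Finally, put $s_a=\langle X^a,\Omega_0E\rangle$. By (10) and the orthogonality of martingale increments, replacing $\widehat X^a$ by $X^a$ costs $O_p(K\nu/\sqrt T)$, and $\|s\|=O_p(K)$. Hence $\widehat s=s+\mu+o_p(1)$.

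**Step 5 (Network error).** Write $X\in\mathcal B$ as $\widehat UX_1+bY+Z(g)$, where $\|X_1\|_F=O_p(1)$ uniformly. The matrices $\widetilde\Omega U$, $\widetilde\Omega Y$ and $\widetilde\Omega Z(g)$, for $g$ a coordinate vector, are independent of $A$. By Lemma A.2, uniformly on $\mathcal B$,
$$\|X^\top\widetilde\Omega\Xi\|_F\le\|X_1\|_F(\|U^\top\widetilde\Omega\Xi\|_F+C\|\Xi\|^2)+O_p(\eta)=O_p(\sqrt K\eta).$$
By (13),
$$|\langle X,\widetilde\Omega\Psi\rangle|\le\|X^\top\widetilde\Omega\Xi\|_F\|Y\|_F+C\|Y^\top\Xi\|_F=O_p(\nu).$$
Thus $\|\mu\|=O_p(\nu)$ and $\|\widehat s\|=O_p(\kappa)$. Theorem 4.1, (11) and (14) give $\kappa\|\widehat J-I\|=o_p(1)$, which proves (8).

**Step 6 (Normality).** Let $X=\sum_aw_aX^a$ have columns $x_t$, so that $w^\top s=\sum_tx_t^\top\Omega_0e_t$. Given $\mathcal G_0$ and $e_1,\dots,e_{t-1}$, the $t$th summand is centered normal with variance $x_t^\top\Omega_0x_t$, because $\Omega_0\Sigma_e\Omega_0=\Omega_0$. These variances sum to $\langle X,\Omega_0X\rangle$. This tends to one in probability, by Lemma A.1(a) and $\|\Omega-\Omega_0\|\le C/N$.

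Stop the sum just before its accumulated variance exceeds 2. This is a predictable rule, and w.h.p. it changes nothing. If $s_*$ and $v_*$ are the stopped sum and variance, successive conditioning gives $\mathbb E\exp(i\lambda s_*+\lambda^2v_*/2)=1$. Bounded convergence yields $\mathbb E\exp(i\lambda w^\top s)\to e^{-\lambda^2/2}$. ∎

### A.2 Proof of Theorem 4.3

In both parts, $\Omega_0=I-(u+v)(u+v)^\top/2$ and $\Omega_0u=(u-v)/2$.

**Proof of (a).** Here $O(\cdot)$ denotes a bound that holds w.h.p. with a nonrandom constant. Write $Y=\Lambda F_-^\top+E_-$, where $F_-$ and $E_-$ are the lagged versions of $F$ and $E$. Put $z=F_-^\top F/\sqrt T$, so that $z\to_dN(0,1)$.

The regressors $uu^\top Y$, $(I-uu^\top)Y$ and $Z(1)$ have Gram matrix $NT\{\operatorname{diag}(1,2,1)+o_p(1)\}$. Their inner products with $\mathcal E$ are $N\sqrt T\{(z,z,0)+o_p(1)\}$. Hence
$$\Delta=-z\sqrt{N/T}\,(u+v/2)F_-^\top-\frac z{2\sqrt T}E_-+\Delta_0, \tag{16}$$
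where $\Delta_0$ is $-z\,uu^\top E_-/(2\sqrt T)$ plus a combination of the regressors with coefficients $o_p(T^{-1/2})$.

The rows of $\Delta_0$ are uniformly $o_p(1)$. By (1) and Lemma A.1(b), $\|\Delta_0F\|$ and $\|\operatorname{diag}(E\Delta_0^\top)\|_F$ are $o_p(\sqrt N)$. The law of large numbers over rows shows that $\|EF_-\|$, $\|E_-F\|$ and $\|\operatorname{diag}(EE_-^\top)\|_F$ are $O(\sqrt{NT})$. Thus Theorem 4.1 applies with $\tau=O((1+z^2)\sqrt N/T)$, and (21) below gives $\|\widehat P^\perp F\|=O(1+|z|)$.

Let $\widehat L$ be as in Appendix B. The leading left singular vector of $R$ is $\ell=\widehat L/\|\widehat L\|=(u+v)/\sqrt2+o_p(1)$. Substitute $R=\Lambda F^\top+E+\Delta$ and (16) in $\ell^\top R\widehat P^\perp F_-=0$. Since $\|E\|+\|E_-\|=O(\sqrt N)$,
$$F^\top\widehat P^\perp F_-=\sqrt T\{3z/4+O(1)\}.$$
Now use (22), $\Omega_0\Lambda=0$ and $u^\top\Omega_0(u+v/2)=1/4$ to get
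$$u^\top\Omega_0(\widetilde\Lambda-\widehat L)=\frac{u^\top\Omega_0\{(E+\Delta)\widehat P^\perp F-\Delta F\}}{\|F\|^2}=\frac{\sqrt N}T\Big\{-\frac{3z^2}{16}+\frac{z^2}4+O(1+|z|)\Big\}.$$
The same expansion holds for $u^\top\widehat\Omega\widetilde\Lambda$, because $\|\widehat\Omega\widehat L\|=O(N^{-1/2})$, $\|\widehat\Omega-\Omega_0\|=o_p(1)$ and $\|\widetilde\Lambda-\widehat L\|=O(\tau)$.

Next, (5) gives $\|(\widehat\Omega-\widetilde\Omega)u\|=O(\tau/\sqrt N)$. Under the first conditioning of Step 4, $u^\top\widetilde\Omega EP_F^\perp F_-$ is centered with variance $O(T)$. From $\mathcal E=\widetilde\Lambda F^\top+EP_F^\perp$ we obtain
$$T^{-1/2}u^\top\widehat\Omega\mathcal EF_-=\frac{\sqrt N}T\Big\{\frac{z^3}{16}+O(1+z^2)\Big\}. \tag{17}$$
For a large fixed $z_0$, this diverges on $\{z>z_0\}$, an event whose probability has a positive limit.

Since $\|\widehat\Omega\mathcal E\|=O_p(\tau\sqrt T+\sqrt N)=O_p(\sqrt N)$, the left side of (17) differs from $(NT)^{-1/2}\langle uu^\top Y,\widehat\Omega\mathcal E\rangle$ by $O_p(1)$. By the normal equations, the latter is $O_p(1)\sqrt{NT}\|\widehat\theta^{(2)}-\theta\|$. This proves (a).

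**Proof of (b).** Here $\nu=2\sqrt{\log N}$ and $\omega=O(\sqrt{\log N/N})$, so (8) holds. The squared centered degrees are pairwise independent, each with variance $O(N^2)$. Chebyshev's inequality gives $\|(A-\mathbb EA)u\|^2/N\to_p1/4$. In (19) below we have $S=(2+o_p(1))/N$, and hence $N\|\Xi\|^2\to_p1$. Also $u^\top\Xi=-\|\Xi\|^2/2$, because $\widehat u=u+\Xi$ is a unit vector.

Since $y_t=\varepsilon_t+\sum_{j\ge1}2^{-j}uu^\top\varepsilon_{t-j}$, we have, in operator norm,
$$\widehat\Gamma:=YY^\top/(NT)=\tfrac43uu^\top+uv^\top+vu^\top+vv^\top+O_p(N^{-1/2}).$$
Both $\widehat\Gamma$ and $\widetilde\Omega$ are independent of $A$. Lemma A.2 therefore gives
$$\widehat u^\top\widetilde\Omega\Xi=\tfrac34\|\Xi\|^2-\tfrac12v^\top\Xi+o_p(1/N),\qquad \Xi^\top\widehat\Gamma\widehat u=-\tfrac23\|\Xi\|^2+v^\top\Xi+o_p(1/N).$$

Choose the unit vector $w$ so that $\sum_aw_aX^a=(c_N/N)uu^\top Y$ with $c_N>0$. Then $c_N\to\sqrt{3/2}$, and (13) yields
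$$\begin{aligned}w^\top\mu&=-\frac{c_NN}2\big\{(\widehat u^\top\widetilde\Omega\Xi)(u^\top\widehat\Gamma\widehat u)+(\widehat u^\top\widetilde\Omega\widehat u)(\Xi^\top\widehat\Gamma\widehat u)\big\}\\&=-\frac{c_N}3\Big(1-\frac{Nv^\top\Xi}4\Big)+o_p(1).\end{aligned}$$
Swapping the two halves of the nodes shows that $v^\top\Xi$ is symmetrically distributed. So the leading term does not tend to zero in probability. It is a function of $A$, and hence independent of $w^\top s$, which converges to $N(0,1)$. Taking characteristic functions shows that their sum cannot converge to $N(0,1)$. ∎

### A.3 Technical lemmas

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $X,X'$ be designs with $|X|,|X'|\le1$.*

*(a) For nonrandom $W$ with $\|W\|\le1$, $\operatorname{var}\langle X,WX'\rangle\le C\log N/T$.*

*(b) The quantities $\|XF\|_F$, $\langle X,E\rangle$, $\|EX^\top\|_\diamond$ and $\|\mathcal EX^\top\|_\diamond$ have second moments at most $C$.*

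*(c) $\|(I-UU^\top)Y\|_4+\sup_{\|g\|\le1}\|Z(g)\|_4=O_p(N^{1/4}\sqrt T)$.*

*(d) $F^\top F/T\to_pI$ and $\sum_{j\ge1}\rho^j|\sum_{t>j}(P_F)_{t,t-j}|=O_p(T^{-1/2})$.*

*Proof.* Assumption 2 and $2|S_{ij}S_{kl}|\le S_{ij}^2+S_{kl}^2$ give
$$\operatorname{var}(\xi^\top S\xi)=\operatorname{tr}(SS^\top+S^2)+\sum_{i,j,k,l}S_{ij}S_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l)\le C\|S\|_F^2. \tag{18}$$
This extends to the convergent series below by truncation.

(a) Column $t$ of $X$ is $\sum_{j\ge0}H_j\xi^{(t-j)}$, where $\xi^{(t)}$ is the block of $\xi$ coming from $(f_t,e_t,Z_{t-1})$. We have $\sum_j\|H_j\|_F^2\le1/T$ and $\|H_j\|_F\le C\rho^j\sqrt{N/T}$. Splitting the sum at $j=C\log N$ gives $\sum_j\|H_j\|_F\le C\sqrt{\log N/T}$. Thus $\operatorname{vec}X=\mathcal H\xi$, with $\|\mathcal H\|_F\le1$ and $\|\mathcal H\|\le C\sqrt{\log N/T}$. Apply (18) to $\mathcal H^\top(I\otimes W)\mathcal H'$, where $\mathcal H'$ corresponds to $X'$.

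(b) Write $X_{kt}=a_t^\top\xi$, and let $b_t^\top\xi$ be a fixed coordinate of $f_t$, $e_t$ or $\varepsilon_t$. The $b_t$ are bounded and mutually orthogonal, and $a_t\perp b_t$. So $S=\sum_ta_tb_t^\top$ has trace zero, and (18) gives
$$\mathbb E\Big(\sum_tX_{kt}\,b_t^\top\xi\Big)^2\le C\,\mathbb E\|X_k\|^2.$$
Summing over entries bounds the three norms. The remaining quantity $\langle X,E\rangle$ is a sum of martingale increments with total variance at most $C$.

(c) We have $(I-UU^\top)y_t=\sum_j\beta_2^j(I-UU^\top)(\varepsilon_{t-j}+Z_{t-j-1}\gamma)$. Since $UU^\top$ averages, $(I-UU^\top)\Lambda$ has bounded rows. The entries of $(I-UU^\top)Y$ and of $Z_t$ therefore have bounded variances, and by (18) bounded fourth moments. Apply Markov's inequality.

(d) The first claim follows from (18). The inner sum equals $\operatorname{tr}\{(F^\top F)^{-1}\sum_{t>j}f_tf_{t-j}^\top\}$, and (18) gives $\mathbb E\|\sum_{t>j}f_tf_{t-j}^\top\|_F\le C\sqrt T$ uniformly in $j\ge1$. ∎

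**Lemma A.2.** *If $\delta\to0$, then $\|\Xi\|=O_p(\delta)$ and $\max_i\|\Xi_i\|=O_p(\eta)$. For every matrix $V$ independent of $A$, $\|V^\top\Xi\|_F=O_p(\eta\|V\|_F)$.*

*Proof.* Put $A^\circ=A-\mathbb EA$. Theorem 5.2 of Lei and Rinaldo (2015) states that $\|A^\circ\|\le C\sqrt d$ with probability at least $1-1/N$, provided the edges are independent and $d\ge\max(N\max_{i,j}\mathbb EA_{ij},\log N)$. Also $\|\mathbb EA-A^\star\|\le1$.

By Weyl's inequality, $S=(\widehat U^\top A\widehat U)^{-1}$ has norm at most $2/\gamma_N$ w.h.p. Since $\widehat U=A\widehat US$,
$$(I-UU^\top)\widehat U=(I-UU^\top)(A-A^\star)\widehat US,$$
which has norm at most $C\delta$. By the choice of rotation,
$$U^\top\widehat U=\{I-\widehat U^\top(I-UU^\top)\widehat U\}^{1/2}=I+O(\delta^2).$$
Thus $\|\Xi\|\le C\delta$. Substituting $\widehat U=U+\Xi$ and using $1/\gamma_N\le\delta^2$ gives, in operator norm,
$$\Xi=(I-UU^\top)A^\circ US+O(\delta^2). \tag{19}$$
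For unit vectors $a,b$, Hoeffding's inequality gives $\Pr(|a^\top A^\circ b|>x)\le2e^{-x^2}$. A union bound over the entries of $(I-UU^\top)A^\circ U$ proves the row bound. The same inequality gives
$$\mathbb E[\|V^\top(I-UU^\top)A^\circ U\|_F^2\mid V]\le CK\|V\|_F^2,$$
which proves the last claim. ∎

## Appendix B. Proof of Theorem 4.1

**Step 1 (Algebra).** Call $(L,D)$ *regular* if $\max_i\|L_i\|\le C$, $L^\top L\succeq cNI$ and $cI\preceq D\preceq CI$. For regular pairs,
$$\begin{gathered}\|(LL^\top+D)^{-1}-\Omega(L,D)\|_F\le C/N,\\ \|\Omega(L,D)-\Omega(L_*,D_*)-(D^{-1}-D_*^{-1})\|_F\le\frac C{\sqrt N}(\|L-L_*\|_F+\|D-D_*\|_F).\end{gathered} \tag{20}$$
The first bound follows from Woodbury's formula. For the second, write the low-rank part of $\Omega(L,D)$ as $b(a^\top b)^{-1}b^\top$, with $a=L/\sqrt N$ and $b=D^{-1}a$. All three factors are bounded. Because the rows of $L$ are bounded, the changes in $a$ and $b$ are at most the right side of the inequality.

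Given $F$, the rows of $\widetilde\Lambda-\Lambda$ are Gaussian, and $T\widetilde D_{ii}/\sigma_i^2\sim\chi^2_{T-M}$. A union bound gives
$$\max_i\|\widetilde\Lambda_i-\Lambda_i\|+\|\widetilde D-\Sigma_e\|=O_p(\sqrt{\log N/T}).$$
Together with (20), this proves the claims about $\Omega$ and $\widetilde\Omega$. It also shows that $\max_i\|R_i\|\le C\sqrt T$ w.h.p. All bounds below hold w.h.p.

**Step 2 (Factor space).** Put $h=\|E+\Delta\|$. The standard Gaussian bound $\|E\|\le C(\sqrt N+\sqrt T)$ and (1) give $h^2\le C\tau T\sqrt N$ and $h=o_p(\sqrt{NT})$.

Since $\Lambda F^\top$ has rank $M$, we have $\|R\widehat P^\perp\|\le h$, and therefore $\|\Lambda F^\top\widehat P^\perp\|\le2h$. Projections of equal rank satisfy $\|\widehat P-P_F\|=\|\widehat P^\perp P_F\|$. Hence
$$\|\widehat P^\perp F\|\le Ch/\sqrt N,\qquad\|\widehat P-P_F\|\le Ch/\sqrt{NT}=o_p(1). \tag{21}$$

**Step 3 (Loadings).** Let $\widehat L=R\widehat PF(F^\top F)^{-1}$. Then
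$$\widehat L-\widetilde\Lambda=(\Delta F-R\widehat P^\perp F)(F^\top F)^{-1}, \tag{22}$$
so $\|\widehat L-\widetilde\Lambda\|_F\le C(\|\Delta F\|_F+h^2/\sqrt N)/T\le C\tau$.

By (21) and the row bounds on $R$ and $\Delta$, the rows of $\widehat L-\widetilde\Lambda$ and the entries of $\widehat D-\widetilde D$ are uniformly $o_p(1)$. So $(\widehat L,\widehat D)$ is regular. The pair $(\widehat\Lambda,\widehat D)$ is regular too, because $\sigma_M(R)\ge c\sqrt{NT}-h$. The matrices $\widehat L$ and $\widehat\Lambda$ have the same range. Hence (20) gives $\|\widehat\Omega-\Omega(\widehat L,\widehat D)\|_F\le C/N$ and $\|\widehat\Omega-\Omega_0\|=o_p(1)$.

**Step 4 (Variances).** Use $\widehat P^\perp-P_F^\perp=\widehat P^\perp P_F-\widehat PP_F^\perp$ and $RP_F^\perp=(E+\Delta)P_F^\perp$. They show that $T(\widehat D-\widetilde D)$ is the diagonal part of
$$(R\widehat P^\perp P_F)R^\top-R(RP_F^\perp\widehat P)^\top+2E\Delta^\top-2(\widetilde\Lambda-\Lambda)(\Delta F)^\top+\Delta P_F^\perp\Delta^\top.$$
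The matrices $R\widehat P^\perp P_F$ and $RP_F^\perp\widehat P$ have rank at most $M$. By (21), their norms are at most $Ch^2/\sqrt{NT}\le C\tau\sqrt T$. By (1) and the definition of $\tau$, the diagonal of each of the five terms has Frobenius norm at most $C\tau T$. Thus $\|\widehat D-\widetilde D\|_F\le C\tau$.

Finally, apply (20) to $(\widehat L,\widehat D)$ and $(\widetilde\Lambda,\widetilde D)$, and take $D_1=\widehat D^{-1}-\widetilde D^{-1}$. Since $1/N\le\tau/\sqrt N$, this proves (5). ∎
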